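# Multipath Streaming Without Feedback: The Value Of Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A file is streamed over $K$ links with random delays. We ask how much pre-buffering can be saved, without feedback, if the links carry arbitrary coded packets instead of chunks. For two links and any delays, every code is matched by a policy that only duplicates pieces of chunks. For independent links with light-tailed i.i.d. delays at critical load, and a fixed target starvation probability, no code saves more than $O((\log N)^{3/2})$ on a file of $N$ chunks, while an oracle saves $\Theta(\sqrt N)$. In underload, for identical links of this kind with spare capacity equal to $s$ links, we determine the optimal saving when the target probability tends to $0$ and then $K\to\infty$. The best code multiplies the pre-buffering time by exactly $1-s^2/9$ if $s\le1$, and by a factor of order $1/s$, given by a scalar differential equation, if $s\ge 1$.

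## 1 Introduction

Combes, Sidi and Elayoubi [1] compare two ways of streaming a file over several links. A static policy assigns chunks to links in advance. An oracle knows all delays, and starves only if the *total* number of chunks received falls behind playback. The static policy does worse because one late link stops the video, however far ahead the others are.

Erasure coding is the usual remedy for such a weakness. If the file had a single deadline it would be a complete remedy, since there are codes for which any $N$ received packets determine the file. In streaming, however, each chunk has its own deadline. This raises the question studied here: *how much of the gap between static and oracle policies can be closed by coding, without feedback?*

There are two difficulties. A lower bound must cover nonlinear codes that mix chunks across the whole file. Moreover, redundancy sent to protect one deadline delays all later chunks, so deadlines cannot be treated separately.

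**Our contribution.** We consider all codes with zero-error decoding.

- For two links and arbitrary delays, duplication is as good as any code, on every sample path (Theorem 1).
- At critical load, with independent links and light-tailed i.i.d. delays, the best coded and uncoded pre-buffering times are of order $\sqrt N$ and differ by $O((\log N)^{3/2})$. Both exceed that of the oracle by $\Theta(\sqrt N)$ (Theorem 2).
- In underload, for many identical such links and rare starvation, we give a code and a matching converse for every amount $s$ of spare capacity (Theorem 3). With one spare link, coding saves exactly one ninth of the pre-buffering time in this limit.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 contains the entropy bounds and the constructions. Section 5 evaluates pre-buffering times, Section 6 treats two examples and Section 7 concludes.

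## 2 Related work

### 2.1 Streaming with pre-buffering

The model is that of [1], where policies are uncoded and upper balanced policies are shown to be order optimal. ParandehGheibi et al. [2] use network coding to merge several servers into a single Poisson stream. Their servers always send from the block currently being received, which requires feedback. Our results show that the merged performance is out of reach without it. The effect of feedback on in-order delay over one erasure link is studied in [3], and multipath erasure codes are analysed in [4]. We know of no earlier converse for coded policies in the model of [1].

### 2.2 Codes for parallel channels and for deadlines

Universally decodable matrices [5, 6] solve the single-deadline problem when each link delivers a prefix of its packets. Encoding successive layers separately with MDS codes is the idea of priority encoding transmission [7] and multilevel diversity coding [8]. Leong and Ho [9] prove that such separate encoding is asymptotically optimal for several deterministic erasure models on one link with deadlines. Their converse, like ours, tracks the entropy of the packets given the messages already decoded.

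We borrow this layered architecture. The allocation of packets to layers and the converses are new. We also use Han's averaging over subsets [10], and the classical fact that item sizes with a decreasing density can be packed without waste [11].

## 3 The model

### 3.1 Basic description

The chunks $U_1,\dots,U_N$ are independent and uniform on a finite alphabet $\mathcal U$. We write $U^n=(U_1,\dots,U_n)$ and take entropies in base $|\mathcal U|$. A **code** consists of a choice of $\mathcal U$ and of packets $Y_k(\ell)\in\mathcal U$, for $1\le k\le K$ and $\ell\ge1$, which are arbitrary functions of the file. Link $k$ sends $Y_k(1),Y_k(2),\dots$ with positive delays $X_k(1),X_k(2),\dots$, independent of the file. By time $t$ it has delivered
$$D_k(t)=\max\Big\{d:\sum_{\ell\le d}X_k(\ell)\le t\Big\}$$
packets.

For $d\in\mathbb N^K$, let $|d|=\sum_kd_k$, and let $Y[d]$ consist of the first $d_k$ packets of each link $k$. We say that $d$ **decodes** $n$ if $U^n$ is a function of $Y[d]$. With pre-buffering time $B$, starvation occurs if $D(n+B)$ does not decode $n$ for some $n\le N$. The **redundancy**
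$$\rho(d)=|d|-H(Y[d])$$
is nonnegative and nondecreasing in $d$. If $d$ decodes $n$, then
$$H(Y[d]\mid U^n)=|d|-\rho(d)-n. \tag{1}$$

A static policy is a code that sends each chunk once, uncoded. We write $d_k(n)$ for the number of chunks among the first $n$ that it puts on link $k$. The best oracle assigns chunk $n$ to the $n$-th arrival, and starves if and only if $|D(n+B)|<n$ for some $n\le N$.

Let $B_{\rm st}(N,p)$, $B_{\rm co}(N,p)$ and $B_{\rm or}(N,p)$ be the infimum of the pre-buffering times for which a static policy, a code and an oracle, respectively, achieve starvation probability at most $p$. By (1), $B_{\rm or}\le B_{\rm co}\le B_{\rm st}$.

### 3.2 Assumptions

**Assumption 1 (independent links, i.i.d. delays).** All delays are independent. Those of link $k$ have a common law, with mean $\mu_k$, variance $\sigma_k^2>0$ and a moment generating function that is finite near $0$.

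As in [1], $r_k=1/\mu_k$ and $R=\sum_kr_k$. The load is critical if $R=1$. We denote the standard normal tail function by $\Psi$.

**Assumption 2 ($s$ spare links).** We have $X_k(\ell)=(K-s)\xi_k(\ell)$, where $s>0$ is fixed and $K>s$. The $\xi_k(\ell)$ are i.i.d. with a fixed law of mean $1$ and variance $\sigma^2>0$, and $\Lambda(\theta)=\log\mathbb E e^{\theta(\xi-1)}$ is finite near $0$.

Here $R=K/(K-s)$, so the video needs $K-s$ of the links on average. For an integer $\tau\ge0$, the **lag** of link $k$ is $Z_k(\tau)=\tau-D_k((K-s)\tau)$. We write $\mathbf 1=(1,\dots,1)$ and $\|\cdot\|$ for the Euclidean norm.

## 4 Performance limits and algorithms

### 4.1 Fundamental limits

We give two inequalities, valid for every code. The first implies that an uncoded policy can be beaten only where the redundancy grows by a constant factor.

**Lemma 1.** *Let $c\le e$ in $\mathbb N^K$, and let $e^k$ be $e$ with its $k$-th entry replaced by $c_k$. If every $e^k$ decodes $n$, then*
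$$|c|\ge n+K\rho(c)-(K-1)\rho(e).$$

**Proof.** Let $g(d)=H(Y[d]\mid U^n)$, and let $T_k$ consist of packets $c_k+1,\dots,e_k$ of link $k$. Then
$$g(e)-g(e^k)=H(T_k\mid Y[e^k],U^n)\le H(T_k\mid Y[c],T_1,\dots,T_{k-1},U^n).$$
The right-hand sides sum to $g(e)-g(c)\le g(e)=|e|-\rho(e)-n$. By (1), the left-hand side is at least $e_k-c_k-\rho(e)+\rho(c)$. Summing over $k$ gives the claim. $\square$

The second inequality concerns codes that tolerate every lag vector in a Euclidean ball. A lag $y$ then behaves like an item of size $y^2$ in a bin. We need the following dual form of perfect packing [11], and include its proof.

**Lemma 2.** *Let $f:[0,1]\to[0,1]$ be measurable, with $\sum_if(v_i)\le m$ for every finite list such that $\sum_iv_i\le1$. Then $\int_0^wf(x^2)\,dx\le mw^3/3$ for $0<w\le1$.*

**Proof.** Let $V$ be uniform on $[0,1]$ and let $\{\cdot\}$ denote the fractional part. The pair $(V,1-V)$ and the triple $(V,\{V+\frac12\},\{-2V\})$ have uniform entries and almost surely constant sums. Combining pairs and triples, for every $i\ge2$ and every interval $I\subset[0,1]$ with midpoint $1/i$ we obtain $i$ variables, uniform on $I$, with sum $1$. Hence
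$$\int_If\le m|I|/i=m\int_Iv\,dv.$$

For $0<a\le1$, take $i=\lfloor1/a\rfloor+1$. Then $[2/i-a,a]$ is such an interval, and its left end is smaller than $1/i$. Iterating from this left end exhausts $(0,a]$, so $\int_0^af\le m\int_0^av\,dv$. Finally, the weight $1/(2\sqrt v)$ on $(0,w^2]$ is a positive mixture of indicators of intervals $(0,a]$. Therefore
$$\int_0^{w^2}\frac{f(v)}{2\sqrt v}\,dv\le m\int_0^{w^2}\frac{\sqrt v}{2}\,dv=\frac{mw^3}3.\qquad\square$$

**Proposition 1.** *Consider integers $1\le j\le K$ and $\sqrt j\le L\le\tau_1<\tau_2$. Suppose that for each $\tau\in[\tau_1,\tau_2)$ there is $n_\tau$ such that $\tau\mathbf 1-z$ decodes $n_\tau$ for all $z\in\mathbb N^K$ with $\|z\|\le L$. Define*
$$\bar m=\frac{\rho(\tau_2\mathbf 1)-\rho((\tau_1-L)\mathbf 1)}{\tau_2-\tau_1},\qquad \bar H=\max_{\tau_1\le\tau<\tau_2}H(Y[\tau\mathbf 1]\mid U^{n_\tau}).$$
*Then for all $0<w\le1$,*
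$$\frac{w^3}{3}\,\bar m\ \ge\ w-\frac1{\sqrt j}-\frac{\bar H}{(K-j+1)L}.$$

**Proof.** For a set $S$ of links, let $Y_S^\tau$ denote their first $\tau$ packets. For $1\le y\le L$, define $\phi(y)\in[0,1]$ by letting $1-\phi(y)$ be the average of
$$H\big(Y_k(\tau-y+1)\ \big|\ Y_{\{k\}}^{\tau-y},\,Y_S^\tau,\,U^{n_\tau}\big) \tag{2}$$
over $\tau\in[\tau_1,\tau_2)$, links $k$, and sets $S\not\ni k$ of size $K-j$.

Fix $\tau$, and let $h_i$ be the average of $H(Y^\tau_{\{k\}}\mid Y^\tau_S,U^{n_\tau})$ over $k$ and over $S\not\ni k$ of size $i$. The $h_i$ are nonincreasing in $i$. By the chain rule in a random order, $\sum_{i=0}^{K-1}h_i\le\bar H$, so $h_{K-j}\le\bar H/(K-j+1)$. Summing (2) over $y$ and using the chain rule again,
$$\sum_{y=1}^L(1-\phi(y))\le\frac{\bar H}{K-j+1}. \tag{3}$$

Now take positive integers $y_1,\dots,y_i$ with $i\le j$ and $\sum_ay_a^2\le L^2$. Choose distinct links $k_1,\dots,k_i$ uniformly at random, and then a uniform set $S$ of $K-j$ further links. Put $z_{k_a}=y_a$, and $z_k=0$ on the other links. For $d=\tau\mathbf 1-z$, subadditivity of entropy gives
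$$\rho(d+\mathbf 1)-\rho(d)\ge\sum_{a=1}^i\big[1-H(Y_{k_a}(\tau-y_a+1)\mid Y[d])\big].$$
Since $Y[d]$ contains $Y_S^\tau$ and determines $U^{n_\tau}$, the $a$-th entropy is at most (2) with $k=k_a$ and $y=y_a$. We average over $\tau$, so that the left-hand side telescopes, and then over the random links. This yields $\sum_a\phi(y_a)\le\bar m$.

Set $f(v)=\phi(\lfloor L\sqrt v\rfloor)$ for $v\ge1/j$, and $f(v)=0$ otherwise. A list with sum at most $1$ has at most $j$ entries of size at least $1/j$. So Lemma 2 applies with $m=\bar m$. On the other hand,
$$\int_0^wf(x^2)\,dx\ge w-\frac1{\sqrt j}-\frac1L\sum_{y=1}^L(1-\phi(y)),$$
and (3) completes the proof. $\square$

### 4.2 Efficient algorithms

We begin with two links. A **duplication policy** splits chunks into equal pieces and fills packets with uncoded pieces, each piece being sent at most once on each link. The next result is suggested, for linear codes, by the fact that two flags of subspaces have a common adapted basis. The proof covers nonlinear codes too.

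**Theorem 1.** *Let $K=2$. For every code there is a duplication policy such that, whenever $d$ decodes $n$ under the code, it does so under the policy.*

**Proof.** Let $\mathcal D_n$ be the set of vectors that decode $n$. It is an increasing subset of $\mathbb N^2$, so it has finitely many minimal elements. Choose $T$ such that these lie in $[0,T]^2$ for all $n\le N$.

For $0\le n\le N$, define $g_n(d)=H(U^N\mid Y[d],U^n)$ on $[0,T]^2$, and $g_n(d)=0$ if an entry of $d$ equals $T+1$. For $1\le i,j\le T+1$, put
$$\alpha_n(i,j)=g_n(i-1,j-1)-g_n(i,j-1)-g_n(i-1,j)+g_n(i,j).$$
If $i,j\le T$, this is the mutual information of $Y_1(i)$ and $Y_2(j)$ given $Y[(i-1,j-1)]$ and $U^n$. Otherwise it is nonnegative because $g_n$ is nonincreasing. Thus $\alpha_n$ is a measure of total mass $N-n$, and the quadrant $Q_d=\{i>d_1,\ j>d_2\}$ has mass $g_n(d)$. In particular, each row and column of $\alpha_0$ with index at most $T$ has mass at most $1$.

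Let $\mathcal Q_n$ be the union of the $Q_d$ over $d\in\mathcal D_n\cap[0,T]^2$. These sets decrease with $n$. This family of quadrants is closed under intersection, and $\alpha_0$ and $\alpha_n$ agree on it. By inclusion–exclusion,
$$\alpha_0(\mathcal Q_n)=\alpha_n(\mathcal Q_n)\le N-n.$$
So $\alpha_0$ has mass at least $n$ outside $\mathcal Q_n$. These constraints and the row and column constraints are linear with integer coefficients. They therefore have a nonnegative rational solution $\alpha$, with common denominator $J$.

Split each chunk into $J$ pieces and give cell $(i,j)$ room for $J\alpha(i,j)$ pieces. Insert the pieces in playing order, using first the cells outside $\mathcal Q_1$, then those outside $\mathcal Q_2$, and so on. Send a piece of cell $(i,j)$ in packet $i$ of link 1 if $i\le T$, and in packet $j$ of link 2 if $j\le T$. If $d$ is minimal in $\mathcal D_n$, every piece of $U^n$ lies outside $Q_d$ and so appears in $Y[d]$. $\square$

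For many links, under Assumption 2, we use the following **quadratic code**. Its parameters are $\eta\in(0,\frac12)$, and numbers $L_x>0$ and rational $\chi_x\ge0$ for $x\ge1$.

1. Packet $x$ of every link is divided among layers $\tau\ge x$. The layers up to $\tau$ together receive the fraction
$$F_x(\tau)=\begin{cases}\min\{1,\chi_x(\tau-x)^2\},&0\le\tau-x<L_x,\\ 1,&\tau-x\ge L_x.\end{cases}$$
2. Let $\kappa_\tau$ be the largest amount of layer $\tau$ missing from $Y[\tau\mathbf 1-z]$, over integer vectors $0\le z\le\tau\mathbf 1$ with $\|z\|\le(1-\eta)L_\tau$. Layer $\tau$ is an MDS codeword with redundancy $\kappa_\tau$.
3. The layers are filled with the file in playing order.

A finite file needs finitely many layers, and all amounts are rational. So we may take $\mathcal U=\mathbb F^J$ for a common denominator $J$ and a large finite field $\mathbb F$.

Suppose that $\|Z(\tau)^+\|\le(1-\eta)L_\tau$ for all $\tau\ge1$. Then by time $(K-s)\tau$ the receiver has decoded the first
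$$\mathcal I_\tau=K\tau-K\sum_{x\le\tau}(1-F_x(\tau))-\sum_{\tau'\le\tau}\kappa_{\tau'} \tag{4}$$
units of the file, or the whole file if it is shorter. The profile is quadratic because the amount of a layer lost to a lag $z_k$ is then of order $z_k^2$, as is the large deviations cost of that lag.

## 5 Performance evaluation

### 5.1 Critical load

Put $v_k=\sigma_k\mu_k^{-3/2}$ and $\bar v=\sum_kv_k$. The next theorem shows that an oracle pools the variances $v_k^2$, whereas every code pays at least the sum of the standard deviations.

**Theorem 2.** *Let Assumption 1 hold with $K\ge2$ and $R=1$, and fix $p\in(0,1)$. As $N\to\infty$:*

*(i) There is a constant $b^\star\ge\Psi^{-1}(p/2)\sum_kv_k$ such that*
$$b^\star\sqrt N-O\big((\log N)^{3/2}\big)\le B_{\rm co}(N,p)\le B_{\rm st}(N,p)\le b^\star\sqrt N+O(\log N).$$

*(ii) $B_{\rm or}(N,p)\sim\Psi^{-1}(p/2)\big(\sum_kv_k^2\big)^{1/2}\sqrt N$.*

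We use two known results. The first is the strong approximation of renewal processes [12, Corollary 4.2]. Under Assumption 1, one can construct a standard Wiener process $W_k$ such that, for $T\ge2$ and $x>0$,
$$\mathbb P\Big[\sup_{t\le T}|D_k(t)-r_kt+v_kW_k(t)|>C_1\log T+x\Big]\le C_2e^{-C_3x},$$
with positive constants $C_1,C_2,C_3$. We do this independently for each link. For some $\Delta=O(\log N)$, the event $\mathcal C$ that all $K$ suprema with $T=2N$ are at most $\Delta$ then has probability at least $1-1/N$.

The second is the log-concavity of Wiener measure $\mathsf W$ [13]. For closed sets with $tA_1+(1-t)A_2\subset A_3$ and $0<t<1$, it states that $\mathsf W(A_3)\ge\mathsf W(A_1)^t\,\mathsf W(A_2)^{1-t}$.

**Proof.** On $\mathcal C$ we have $|D(n+B)|-n=B-\sum_kv_kW_k(n+B)+O(\log N)$, for $n\le N$ and $B\le N$. Statement (ii) follows from the reflection principle. We prove (i) in four steps.

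*Step 1: the constant.* For $h:[0,1)\to\mathbb R$, define
$$\Phi(h)=\sup\Big\{\prod_k\mathbb P\big[v_kW_k(t)\le h_k(t)\ \ \forall t\in[0,1)\big]\ :\ \sum_kh_k\le h\Big\}.$$
This functional is nondecreasing, and it is log-concave because Wiener measure is. For a constant $b>0$,
$$\big(1-2\Psi(b/\bar v)\big)^K\le\Phi(b)\le1-2\Psi(b/\bar v).$$
The lower bound uses $h_k=bv_k/\bar v$. For the upper bound, raise the $k$-th factor to the power $v_k/\bar v\le1$ and apply log-concavity.

Thus $\log\Phi(b)$ is concave and negative, and increases from $-\infty$ to $0$ on $(0,\infty)$. Its one-sided derivatives are therefore finite and positive. Define $b^\star$ by $\Phi(b^\star)=1-p$. The upper bound on $\Phi$ gives $b^\star\ge\bar v\,\Psi^{-1}(p/2)$.

*Step 2: a static policy.* For some $b=b^\star+O(1/N)$, there are functions $h_k$ with $\sum_kh_k\le b$ whose product above is at least $1-p+1/N$. Let $T=N+(b^\star+1)\sqrt N$ and $B=b\sqrt T+K\Delta$. Then $B=b^\star\sqrt N+O(\log N)$, and $N+B<T\le2N$ for large $N$. With probability at least $1-p$,
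$$D_k(t)\ge x_k(t):=r_kt-\sqrt T\,h_k(t/T)-\Delta\qquad\text{for all }k\text{ and }t<T.$$
Since $\sum_kx_k(n+B)\ge n$, we can always request chunk $n$ on a link with $d_k(n-1)<x_k(n+B)$. On the event above, every chunk arrives in time.

*Step 3: a code respects a static schedule at most times.* Consider a code with starvation probability at most $p$ and $B\le b^\star\sqrt N$. Let $\mathcal E$ be the event that $\mathcal C$ holds, there is no starvation, and $|D_k(n+B)-r_kn|\le L$ for all $k$ and $n\le N$. For a suitable $L=O(\sqrt{N\log N})$, we have $\mathbb P[\mathcal E]\ge1-p-2/N$.

Let $c_k(n)$ and $e_k(n)$ be the minimum and maximum of $D_k(n+B)$ over $\mathcal E$. Each vector $e^k(n)$ dominates $D(n+B)$ at some outcome in $\mathcal E$, and so decodes $n$. Call $n$ *bad* if $|c(n)|\le n-1$. For bad $n$, Lemma 1 gives
$$1+\rho(e(n))\ge\frac K{K-1}\big(1+\rho(c(n))\big).$$
Moreover $c(n')\ge e(n)$ whenever $n'-n\ge2L/\min_kr_k$, and $\rho(e(n))\le N+KL$. A set of bad indices with this spacing therefore has $O(\log N)$ elements. Hence there are $O(L\log N)$ bad indices in all.

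*Step 4: the bad indices are worth little.* Let $n_1<\dots<n_G$ be the other indices. Put $I_i=[n_i+B,n_i+B+1)$ and
$$\Gamma=N+B+1-G=O\big(\sqrt N(\log N)^{3/2}\big).$$
On $\mathcal E$, for $t\in I_i$,
$$v_kW_k(t)\le r_kt-c_k(n_i)+\Delta.$$
The right-hand sides sum over $k$ to at most $B'=B+1+K\Delta$.

Concatenating the increments of $W_k$ on $I_1,\dots,I_G$ gives a Wiener process $\widetilde W_k$ on $[0,G)$. For $0\le u<1$,
$$W_k(n_i+B+u)=\widetilde W_k(i-1+u)+J_{k,i},$$
where $J_{k,i}$ collects the omitted increments. The $J_{k,i}$ are jointly Gaussian, centred, of variance at most $\Gamma$, and independent of all the $\widetilde W_k$. Put $J_i=\sum_kv_kJ_{k,i}$. Conditioning on the $J_{k,i}$ and rescaling time gives $\mathbb P[\mathcal E]\le\mathbb E\,\Phi(h)$, where $h$ equals $(B'-J_i)/\sqrt G$ on $[(i-1)/G,i/G)$.

On such step functions, $\log\Phi$ is a concave nondecreasing function of $G$ variables, finite near the constant $b^\star$. Let $\nu\in\mathbb R_+^G$ be a supergradient there. The sum $\bar\nu=\sum_i\nu_i$ lies between the one-sided derivatives of Step 1 at $b^\star$, so it is bounded above and below independently of $N$. Since $\sum_i\nu_iJ_i$ has variance at most $\bar\nu^2\bar v^2\Gamma$,
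$$1-p-\frac2N\le(1-p)\exp\Big(\bar\nu\Big(\frac{B'}{\sqrt G}-b^\star\Big)+\frac{\bar\nu^2\bar v^2\Gamma}{2G}\Big).$$
Therefore $B'\ge\sqrt G\,(b^\star-O(\Gamma/N))=b^\star\sqrt N-O(\Gamma/\sqrt N)$, which is the claimed lower bound. $\square$

### 5.2 Underload

In underload, spare capacity can pay for redundancy. The optimal way to spend it is described by the function
$$M(v)=\sup_{0<w\le1}\frac{3(w-v)^+}{w^3}=\begin{cases}4/(9v^2),&0\le v\le2/3,\\3(1-v),&2/3\le v\le1,\\0,&v\ge1,\end{cases}$$
where $M(0)=\infty$, and by the equation
$$q'(u)=s-M\big(q(u)/\sqrt u\big),\qquad q(0)=b>0. \tag{5}$$
Here $u$ is scaled time and $q$ is the scaled buffer. The buffer gains the spare capacity $s$, and loses the redundancy $M$ needed to cover lags of order $\sqrt u$. Call $b$ *viable* if the solution stays positive for all $u\ge0$. Let $\beta(s)$ be the infimum of the viable values, and put $\gamma(s)=4s\beta(s)$.

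**Lemma 3.** *(i) Suppose that a measurable $\tilde q\ge0$ satisfies*
$$\tilde q(u)\le b+su-\int_0^uM(\tilde q(x)/\sqrt x)\,dx\qquad\text{for all }u\ge 0.$$
*Then every $b'>b$ is viable, and its solution satisfies $q(u)>\sqrt u$ for all large $u$.*

*(ii) The function $\gamma$ is nonincreasing, and*
$$\gamma(s)=1-\frac{s^2}9\quad(0<s\le1),\qquad \frac2{27s}\le\gamma(s)\le\frac{16}{9s}\quad(s\ge1).$$

**Proof.** (i) Let
$$\delta(u)=b'-b+\int_0^u\big[M(\tilde q(x)/\sqrt x)-M(q(x)/\sqrt x)\big]dx,$$
so that $q-\tilde q\ge\delta$. The continuous function $\delta$ is nondecreasing as long as it is positive. Thus $q\ge\delta\ge b'-b$, and $b'$ is viable.

On $(0,1)$ we have $M'\le-3$. If $q\le\sqrt u$ for all large $u$, then eventually $\delta'\ge3\delta/\sqrt u$ almost everywhere, which contradicts $\delta\le q\le b'+su$. So $q(u_1)>\sqrt{u_1}$ for some $u_1>1/(4s^2)$. From then on, $q'=s$ and $q>\sqrt u$.

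(ii) Let $s\le1$ and $\sqrt{u_0}=(1-s/3)/(2s)$. Define
$$q(u)=\frac{1-s^2/9}{4s}+su\quad(u\le u_0),\qquad q(u)=\Big(1-\frac s3\Big)\Big(\sqrt u+\frac16\Big)\quad(u\ge u_0).$$
Both expressions equal $\sqrt{u_0}$ at $u_0$. We have $q/\sqrt u\ge1$ before $u_0$ and $2/3<q/\sqrt u<1$ after it, and substitution shows that $q$ solves (5). So $q(0)$ is viable. It cannot exceed $\beta(s)$, by (i), because $q<\sqrt u$ for large $u$. This gives the formula.

If $q$ is a positive solution for $s$ and $a\ge1$, then $\tilde q(u)=q(a^2u)/a$ satisfies the hypothesis of (i) with $as$ in place of $s$. So $\gamma$ is nonincreasing.

Next, $M(v)\le4/(9v^2)$ for all $v$. For $b=4/(9s^2)$ and $\tilde q=b+su/2$, we have $\tilde q^2\ge2bsu$, hence $M(\tilde q/\sqrt u)\le s/2$. By (i), $\beta(s)\le4/(9s^2)$.

Finally, $M(v)\ge4/(9v^2)-1$. If $b$ is viable, then $q\le2b$ on $[0,b/s]$, so $0<q(b/s)\le2b+b/s-1/(18s^2)$. For $s\ge1$ this gives $b\ge1/(54s^2)$. $\square$

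We can now state the main result. For each class of policies write $B(p)=\sup_NB(N,p)$, and put
$$E=\log(1/p),\qquad A=2\sigma^2K^2E.$$

**Theorem 3.** *Let Assumption 2 hold. With the inner limit read as either $\liminf$ or $\limsup$,*
$$\lim_{K\to\infty}\lim_{p\to0}\frac{B_{\rm co}(p)}A=\frac{\gamma(s)}{4s},\qquad \lim_{K\to\infty}\lim_{p\to0}\frac{B_{\rm st}(p)}A=\frac1{4s},\qquad \lim_{K\to\infty}\lim_{p\to0}\frac{B_{\rm or}(p)}A=0 .$$
*The first limit is achieved by quadratic codes. In particular, for $s\le1$ the best code multiplies the pre-buffering time by $1-s^2/9$ in this limit.*

**Proof.** *Step 1: tails of the lags.* For an integer $0\le z\le\tau$, the event $Z_k(\tau)\ge z$ is the event $\xi_k(1)+\dots+\xi_k(\tau-z+1)>\tau$. Chernoff's bound gives, for $\theta\ge0$ and $z\ge1$,
$$\mathbb P[Z_k(\tau)\ge z]\le e^{\tau\Lambda(\theta)-\theta(z-1)}. \tag{6}$$

Let $\Lambda^*$ be the Legendre transform of $\Lambda$, so that $\Lambda^*(y)=y^2/(2\sigma^2)+O(y^3)$ near $0$. By Cramér's theorem, for small $x\ge0$,
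$$\tau^{-1}\log\mathbb P[Z_k(\tau)\ge x\tau]\to-(1-x)\Lambda^*\big(x/(1-x)\big).$$
These functions are monotone in $x$ and the limit is continuous, so the convergence is uniform on some interval $[0,x_0]$. Hence there are $C$ and $\varepsilon_\tau=o(\tau)$, independent of $K$, such that for large $\tau$ and $0\le z\le x_0\tau$,
$$\log\mathbb P[Z_k(\tau)\ge z]\ge-\frac{z^2}{2\sigma^2\tau}\Big(1+\frac{Cz}\tau\Big)-\varepsilon_\tau. \tag{7}$$

*Step 2: converse for codes.* Let $b>\liminf_K\liminf_{p\to0}B_{\rm co}(p)/A$. Along a subsequence of $K$, we can choose $E\ge K$ such that $B_{\rm co}(p)<bA$ and $\max_{\tau\le KA}\varepsilon_\tau\le E/K^2$. Take $N\ge K^2A$, and a code with $B=bA$ and starvation probability at most $p$. Put $n_\tau=\lfloor(K-s)\tau-B\rfloor^+$.

Fix $0<u_1<u_2$ and $\eta\in(0,1)$, and set
$$\tau_i=\lceil u_iA\rceil,\qquad L=\lfloor(1-\eta)\sqrt{u_1}\,A/K\rfloor.$$
Let $\tau_1\le\tau\le\tau_2$ and $z\in\mathbb N^K$ with $\|z\|\le L$. By (7) and independence, for large $K$,
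$$\log\mathbb P[Z(\tau)\ge z]\ge-(1-\eta)^2E\,(1+O(1/K))-E/K>-E.$$
If $\tau\mathbf 1-z$ did not decode $n_\tau$, this event would imply starvation. Therefore
$$\tau\mathbf 1-z\ \text{ decodes }\ n_\tau\quad\text{whenever }\ \tau_1\le\tau\le\tau_2,\ \ \|z\|\le L. \tag{8}$$
By (1), for these $\tau$,
$$0\le H(Y[\tau\mathbf 1]\mid U^{n_\tau})\le B+1+s\tau-\rho(\tau\mathbf 1). \tag{9}$$

Since $u_1$ and $u_2$ are arbitrary, the nondecreasing functions $u\mapsto\rho(\lceil uA\rceil\mathbf 1)/A$ are locally bounded as $K\to\infty$. By Helly's theorem, a subsequence converges pointwise to a function $\varrho$. By (9),
$$\tilde q(u):=b+su-\varrho(u)\ge0.$$

Apply Proposition 1 with $j=\lceil\sqrt K\rceil$, and note that $L/A\to0$. If $\varrho$ is continuous at $u_1$, then (8) and (9) give in the limit
$$\frac{w^3}3\cdot\frac{\varrho(u_2)-\varrho(u_1)}{u_2-u_1}\ge w-\frac{b+su_2-\varrho(u_1)}{(1-\eta)\sqrt{u_1}}\qquad(0<w\le1).$$
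Let $\eta\to0$ and $u_2\downarrow u_1$, and optimize over $w$. We obtain $\varrho'(u)\ge M(\tilde q(u)/\sqrt u)$ almost everywhere. Since $\varrho(u)\ge\int_0^u\varrho'$, Lemma 3(i) applies. Hence $b\ge\beta(s)=\gamma(s)/(4s)$.

*Step 3: choice of the quadratic code.* Let $b>\beta(s)$, let $q$ solve (5), and define
$$m(u)=M(q(u)/\sqrt u),\qquad\lambda(u)=\max\{q(u),\sqrt u\}.$$
By Lemma 3(i), $m$ is continuous and vanishes outside a bounded interval $[0,\bar u]$. The function $\lambda$ is Lipschitz, bounded away from $0$, and affine with slope $s$ beyond $\bar u$, after increasing $\bar u$ if necessary.

The integral $\int_0^1(1-mx^2)^+dx$ equals $1-m/3$ for $m\le1$ and $2/(3\sqrt m)$ for $m\ge1$. This is the inverse of $M$ on $(0,1]$, so
$$\lambda(u)\int_0^1(1-m(u)x^2)^+dx=q(u). \tag{10}$$

Fix $\eta\in(0,\frac12)$. We use the quadratic code with $L_x=A\lambda(x/A)/K$, and with rational $\chi_x\ge0$ such that
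$$m(x/A)-1/K\le\chi_xL_x^2\le m(x/A).$$

*Step 4: the code meets the deadlines when the lags are small.* Write $u=\tau/A$. In this step, $o(1)$ refers to $K\to\infty$ and is uniform in $\tau$ and in $E\ge1$. Note that $\min_xL_x\to\infty$.

If $0\le\tau-x\le\max(L_x,L_\tau)$, then $L_x=L_\tau(1+O(1/K))$ and $\chi_xL_\tau^2=m(u)+o(1)$. If also $u>\bar u+1$, then for large $K$ we have $x/A>\bar u$, so that $\chi_x=0$ and $L_x\le L_\tau$.

Consider a lag vector with $\|z\|\le(1-\eta)L_\tau$. A missing packet $x\le\tau$ of link $k$ satisfies $\tau-x<z_k<L_x$ for large $K$. It therefore holds at most $2\chi_x(\tau-x)$ of layer $\tau$. Summing over the missing packets of all links gives
$$\kappa_\tau\le\big(m(u)+o(1)\big)\|z\|^2/L_\tau^2\le m(u)+o(1)$$
for the worst $z$, and $\kappa_\tau=0$ when $u>\bar u+1$. Hence
$$\sum_{\tau'\le\tau}\kappa_{\tau'}\le A\Big(\int_0^um+o(1)\Big).$$

We also have
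$$K\sum_{x\le\tau}(1-F_x(\tau))\le A\big(q(u)+o(1)\big).$$
For $u\le\bar u+1$ this follows from a Riemann sum and (10). For larger $u$, the sum has at most $L_\tau+1$ nonzero terms and $\lambda(u)=q(u)$.

Since $q(u)+\int_0^um=b+su$, equation (4) yields
$$\mathcal I_\tau\ge(K-s)\tau-A(b+o(1)).$$
Take $B=(b+\eta)A$. For large $K$, the index $\tau=\lfloor(n+B)/(K-s)\rfloor$ satisfies $\mathcal I_\tau\ge n$. So starvation requires $\|Z(\tau)^+\|>(1-\eta)L_\tau$ for some $\tau\ge1$.

*Step 5: large lags are rare.* Let $u_*=\min\lambda^2>0$ and $V_\tau=A\max(u,u_*)\ge\tau$. Uniformly in $\tau$, and for some $c>0$,
$$\frac{L_\tau}{V_\tau}=O(1/K),\qquad\frac{L_\tau^2}{2\sigma^2V_\tau}=\frac{E\,\lambda(u)^2}{\max(u,u_*)}\ge E\max(1,cu).$$

If $\|Z(\tau)^+\|>(1-\eta)L_\tau$, then $Z(\tau)^+$ dominates some $z\in\mathbb N^K$ with $(1-\eta)L_\tau<\|z\|\le L_\tau+1$. There are at most $(L_\tau+2)^K$ such vectors. On each link with $z_k\ge1$, apply (6) with $\theta=(z_k-1)/(\sigma^2V_\tau)=O(1/K)$.

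For large $K$ we have $\Lambda(\theta)\le(1+\eta)\sigma^2\theta^2/2$ and $\|(z-\mathbf 1)^+\|\ge\|z\|-\sqrt K\ge(1-2\eta)L_\tau$. The starvation probability is therefore at most
$$\sum_{\tau\ge1}(L_\tau+2)^K\exp\big(-(1-2\eta)^3E\max(1,c\tau/A)\big).$$
For fixed large $K$ and $E\to\infty$, this is $\exp(-(1-2\eta)^3E+o(E))$, and it does not depend on $N$. Applying this with $E$ slightly larger than $\log(1/p)/(1-2\eta)^3$ gives
$$\limsup_K\limsup_{p\to0}\frac{B_{\rm co}(p)}A\le\frac{b+\eta}{(1-2\eta)^3}.$$
Letting $\eta\to0$ and $b\downarrow\beta(s)$ proves the first limit.

*Step 6: static and oracle policies.* Repeat the derivation of (8) for static policies. A lag $L$ on link $k$ alone forces $d_k(n_{\tau_1})\le\tau_1-L$. Summing over $k$ gives $b\ge\sqrt{u_1}-su_1$ in the limit, and the maximum over $u_1$ is $1/(4s)$.

Conversely, by [1, Theorem 2(ii)], an upper balanced policy has starvation probability at most $Ke^{-a^\star(B-K+1)}$ for every $N$. Here $a^\star$ is the positive root of $\log\mathbb Ee^{aX_1(1)}=aK$. With $\theta=(K-s)a$, this equation reads $\Lambda(\theta)=s\theta/(K-s)$. So $a^\star\sim2s/(\sigma^2K^2)$, which proves the second limit.

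The oracle starves only if $\sum_kZ_k(\tau)^+>s\tau+B-K$ for some $\tau\ge0$. Take $\theta=s/(\sigma^2K)$, so that $K\Lambda(\theta)\le3s\theta/4$ for large $K$. By (6) and a union bound over the values of $Z(\tau)^+$, its starvation probability is at most
$$\sum_{\tau\ge0}(\tau+1)^Ke^{-s\theta\tau/4-\theta(B-2K)}.$$
For fixed $K$ this is $O(e^{-\theta B})$. Hence $\limsup_{p\to0}B_{\rm or}(p)/A\le1/(2sK)$. $\square$

## 6 Case studies

### 6.1 Identical links at critical load

If all $v_k$ are equal, log-concavity gives $\Phi(b)=(1-2\Psi(b/\bar v))^K$. By Theorem 2,
$$\lim_{N\to\infty}\frac{B_{\rm co}(N,p)}{B_{\rm or}(N,p)}=\sqrt K\;\frac{\Psi^{-1}\big(\frac12(1-(1-p)^{1/K})\big)}{\Psi^{-1}(p/2)}>\sqrt K.$$
For two links and $p=0.01$, every code asymptotically needs about $54\%$ more pre-buffering than the oracle.

### 6.2 MDS striping

The standard construction makes the $x$-th packets of the $K$ links an MDS codeword for the next $K-i$ chunks, with a fixed integer $0\le i<s$. Apply (8) with $i+1$ lags equal to $\lfloor L/\sqrt{i+1}\rfloor$. In the limit of Theorem 3, striping needs
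$$\frac BA\ge\sup_u\Big\{\sqrt{\frac u{i+1}}-(s-i)u\Big\}=\frac1{4(i+1)(s-i)}\ge\frac1{(s+1)^2}.$$
Thus striping gains nothing when $s\le2$, although coding gains for every $s>0$. Since $\beta(s)\le4/(9s^2)$, the quadratic code improves on striping by a factor of at least $9/4-o(1)$ as $s\to\infty$.

## 7 Conclusion

In the regimes studied here, coding without feedback does not recover the oracle performance of [1]. On two links it reduces to duplication. At critical load it changes a pre-buffering time of order $\sqrt N$ by at most a polylogarithmic amount. On many identical underloaded links with rare starvation, its value is determined by the number of spare links through equation (5).

We do not claim that the error $(\log N)^{3/2}$ is sharp. We have not determined the optimal coded pre-buffering time in overload, for Markovian delays, or for a fixed number of underloaded links.
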